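\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}
\newcommand{\tp}{\widetilde{\psi}}
\newcommand{\tm}{\widetilde{m}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\textbf{Identification of Archimedean copula models based on their first two moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A copula moment depends on an order and on a dimension. The moments of all orders in one dimension are known to determine an Archimedean copula. We ask whether a few orders, taken in all dimensions, do the same. The first order, which is Kendall's tau, does not. We prove that the first two orders determine the Clayton, Frank, Gumbel, Joe, Ali--Mikhail--Haq and BB1 copulas among all copulas with a completely monotone generator. The same holds whenever the frailty is determined by its moments or is integer valued, and a consistent nonparametric estimator follows. By means of a branching process, we show that the property can be lost when the generator is raised to a power, however close to one. Without any tail condition, no finite number of orders is enough.\medskip

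\noindent \textbf{MSC classification:} Primary 62H05; Secondary 62E10, 62G05, 60J80.

\noindent \textbf{Keywords:} Archimedean copulas; Copula moments; Frailty; Galton--Watson process; Identifiability; Kendall's tau; Method of moments.
\end{abstract}

\section{\textbf{Introduction}}

\noindent Archimedean copulas owe much of their popularity to the fact that a single function describes the dependence among any number of variables. Let $V$ be a random variable (rv) with values in $(0,\infty)$, called the \textit{frailty}, and set $\psi(z):=\E e^{-zV}$ and $\varphi:=\psi^{-1}$. Then
\begin{equation*}
C_{\psi,d}(\mathbf{u}):=\psi\left(\varphi(u_1)+\cdots+\varphi(u_d)\right),\quad \mathbf{u}\in[0,1]^d,
\end{equation*}
is a copula for every $d\geq2$, and every Archimedean generator which is valid in all dimensions arises in this way (Kimberling, 1974, Marshall and Olkin, 1988). We denote the set of these Laplace transforms by $\Psi$. We write $\tp\sim\psi$ when $\tp(z)=\psi(cz)$ for some $c>0$. In this case the two functions generate the same copulas. Otherwise their bivariate copulas already differ.\smallskip

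\noindent Brahimi and Necir (2012) proposed to estimate copula models through the \textit{copula moments} (CM's)
\begin{equation*}
M_{k,d}(\psi):=\int_{[0,1]^d}\left(C_{\psi,d}(\mathbf{u})\right)^k dC_{\psi,d}(\mathbf{u}),\quad k=1,2,\ldots
\end{equation*}
The first of them is an affine function of the $d$-variate Kendall's tau. Their main example uses the orders $k=1,2$ to fit the transformed Gumbel, or BB1, family
\begin{equation}
\psi_{\alpha,\beta}(z):=(1+z^{1/\beta})^{-1/\alpha},\quad \alpha>0,\ \beta\geq1. \label{BB1}
\end{equation}
Outside a parametric family, the available identification results fix $d$ and use every order $k$, which amounts to knowing the Kendall distribution. This distribution determines an Archimedean copula, as was shown by Genest and Rivest (1993) for $d=2$, by Genest \textit{et al.} (2011) for $d=3$, and recently by Dietrich (2026) for all $d$.\smallskip

\noindent The purpose of this paper is to read the array $(M_{k,d})$ in the other direction. A CM of order $k$ only involves comparisons within groups of $k+1$ observations, and a sample of high dimension provides it for margins of every smaller dimension. One may therefore hope to keep the two orders used by Brahimi and Necir and to drop the parametric model. Let us say that $\psi\in\Psi$ is \textit{identified by $r$ moments} if, for every $\tp\in\Psi$,
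\begin{equation}
M_{k,d}(\tp)=M_{k,d}(\psi)\ \text{ for all }k\leq r\text{ and }d\geq2\quad\Longrightarrow\quad\tp\sim\psi. \label{ident}
\end{equation}
\textit{How many moments are needed?} We have not found this question in the literature. One moment is rarely enough. We show that two are enough for the classical families, for (\ref{BB1}) and for two nonparametric classes, with no assumption on the competitor $\tp$. We then construct, for every $\beta>1$, transformed Gumbel copulas for which two moments fail. Finally, we show that no finite $r$ works on the whole of $\Psi$.\smallskip

\noindent The closest earlier work concerns quotients of independent copies $V_0,V_1,\ldots$ of $V$. The law of $V_1/V_0$ does not characterize the gamma distribution (Mauldon, 1956). The \textit{joint} law of $(V_1/V_0,V_2/V_0)$ determines that of $V$ up to scale when the characteristic function of $\log V$ has no zeros (Kotlarski, 1967). The first two CM's carry only two univariate projections of this joint law, namely the laws of the first coordinate and of the sum. Thus our positive results strengthen Kotlarski's characterization for the laws they cover. There is also a link with the question whether a function on a half-line is determined by the ratio of the Laplace transforms of two of its powers. Konstantopoulos and Yuan (2019) answered it under analyticity conditions on both competing functions. We meet the analogue of their problem for Mellin transforms, and the recursion on moments in Appendix \ref{A2} is a relative of their recursion on Taylor coefficients.\smallskip

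\noindent Section \ref{sec2} contains the identification theorem and the resulting estimator. Transformed Gumbel copulas are studied in Section \ref{sec3} and moments of higher order in Section \ref{sec4}. Section \ref{sec5} lists what remains open. All proofs are collected in the Appendix.

\section{\label{sec2}\textbf{Copula moments based identification}}

\noindent Throughout, $S_k:=V_1+\cdots+V_k$, and distinct rv's appearing in one expression are independent. Our starting point is an elementary consequence of the representation of Marshall and Olkin (1988).

\begin{lemma}
\label{L1}For every $\psi\in\Psi$, $k\geq1$ and $d\geq2$,
\begin{equation}
M_{k,d}(\psi)=\E\left[\left(\frac{V_0}{V_0+S_k}\right)^d\right]. \label{rep}
\end{equation}
The sequence $(M_{k,d}(\psi))_{d\geq2}$ and the law of $S_k/V_0$ determine each other.
\end{lemma}

\noindent Since $V_1/V_0\eqd V_0/V_1$, the frailties $V$ and $1/V$ give the same Kendall's tau in every dimension. Hence $\psi$ cannot be identified by one moment unless $\log V$ has a centre of symmetry. For two moments, we consider the following alternative conditions.

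\begin{itemize}
\item $[H.1]$ All positive integer moments of $V$ are finite, and they determine its law among the laws on $[0,\infty)$. This holds if $\E e^{\varepsilon V}<\infty$ for some $\varepsilon>0$.

\item $[H.2]$ There is $v_0>0$ such that $\PP(V\geq v_0)=1$ and $\PP(V=v_0)>0$.

\item $[H.3]$ Either $\psi$ is of the form (\ref{BB1}), or $\psi(z)=\exp(-z^{1/\beta})$ with $\beta\geq1$.
\end{itemize}

\begin{theorem}
\label{TH1}If $\psi\in\Psi$ satisfies one of the conditions $[H.1]$--$[H.3]$, then it is identified by two moments.
\end{theorem}

\begin{remark}
Condition $[H.1]$ covers the Clayton, Frank and Ali--Mikhail--Haq families, whose frailties are gamma, logarithmic and geometric. It also covers inverse Gaussian and all bounded frailties. Condition $[H.2]$ covers every integer valued frailty, however heavy its tail, and in particular the Joe family. Condition $[H.3]$ covers the Gumbel and BB1 families.
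\end{remark}

\noindent Theorem \ref{TH1} leads to a nonparametric version of the CM method. Let $\mathbf{X}_i=(X_{1i},\ldots,X_{d_ni})$, $i=1,\ldots,n$, be independent copies of a vector with continuous margins and copula $C_{\psi,d_n}$.

\begin{itemize}
\item \textbf{Step 1}: For $2\leq d\leq d_n$ and $1\leq i\leq n$, compute
\begin{equation*}
\widehat{C}_{di}:=n^{-1}\sum_{l=1}^n\mathbf{1}\{X_{1l}\leq X_{1i},\ldots,X_{dl}\leq X_{di}\}.
\end{equation*}

\item \textbf{Step 2}: For $k=1,2$, compute $\widehat{M}_{k,d}:=n^{-1}\sum_{i=1}^n(\widehat{C}_{di})^k$. These are the estimators of Brahimi and Necir, applied to the first $d$ coordinates.

\item \textbf{Step 3}: Choose, in a measurable way, $\widehat{\psi}_n\in\Psi$ at which
\begin{equation*}
Q_n(\tp):=\sum_{d=2}^{d_n}2^{-d}\sum_{k=1}^2\left|M_{k,d}(\tp)-\widehat{M}_{k,d}\right|
\end{equation*}
is within $1/n$ of its infimum over $\Psi$.
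\end{itemize}

\begin{theorem}
\label{TH2}Assume that $\psi$ is identified by two moments and that $d_n\to\infty$, at any rate. Then, for every fixed $d$,
\begin{equation*}
\sup_{\mathbf{u}\in[0,1]^d}\left|C_{\widehat{\psi}_n,d}(\mathbf{u})-C_{\psi,d}(\mathbf{u})\right|\overset{\PP}{\to}0,\quad\text{as }n\to\infty.
\end{equation*}
\end{theorem}

\section{\label{sec3}\textbf{Application: transformed Gumbel copula models}}

\noindent Let $\psi\in\Psi$ and $\beta\geq1$. Transforming the Gumbel copula of parameter $\beta$ by the function $\exp(-\varphi)$ gives the Archimedean copula with generator $\varphi^\beta$, that is, with Laplace transform $\psi(z^{1/\beta})$. Its frailty is $\Sigma V^\beta$, where $\Sigma$ is the positive stable rv with $\E e^{-z\Sigma}=\exp(-z^{1/\beta})$.\smallskip

\noindent Suppose that $V$ has an exponential moment. By Theorem \ref{TH1}, the transformed copula is identified by two moments when $\beta=1$, and it is so for all $\beta$ when $V$ is gamma or constant. This suggests that it always is. We now show that this is false for every $\beta>1$.\smallskip

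\noindent For $0<h<1$, set
\begin{equation*}
A(s):=(1-h)s+hs^2,\quad B(s):=1-A(1-s)=(1+h)s-hs^2,\quad \mu:=\frac{1+h}{1-h}.
\end{equation*}
Both polynomials are increasing bijections of $[0,1]$. The function
\begin{equation*}
f(s):=B^{-1}(A(s))=\frac{1+h}{2h}\left(1-\sqrt{1-\frac{4hA(s)}{(1+h)^2}}\right)
\end{equation*}
has nonnegative Taylor coefficients and a radius of convergence larger than one. Moreover $f(0)=0$, $f(1)=1$ and $f'(1)=\mu$. Hence $f$ is the offspring generating function of a Galton--Watson process which never dies out. The size of its $n$th generation, divided by $\mu^n$, converges to an rv $Z_h>0$ with mean one and finite moments of all positive orders. The Laplace transform $\psi_h$ of $Z_h$ satisfies $\psi_h(\mu z)=f(\psi_h(z))$ (see Harris, 1948, and Bingham and Doney, 1974, for these facts). In other words,
\begin{equation}
A(\psi_h(z))=B(\psi_h(\mu z)),\quad z>0. \label{FE}
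\end{equation}
The point of this choice is that (\ref{FE}) is also solved by the reflected function $1-\psi_h(1/z)$.

\begin{theorem}
\label{TH3}Each $Z_h$ has an exponential moment, and $\psi_h(z)\to1/(1+z)$ as $h\to0$. For every $\beta>1$ there is $h_0>0$ such that, for $0<h<h_0$, the functions
\begin{equation*}
\psi(z):=\psi_h(z^{1/\beta})\quad\text{and}\quad\tp(z):=1-\psi_h(z^{-1/\beta})
\end{equation*}
both belong to $\Psi$, generate different copulas, and satisfy
\begin{equation*}
M_{1,d}(\tp)=M_{1,d}(\psi),\quad M_{2,d}(\tp)=M_{2,d}(\psi),\quad\text{for all }d\geq2.
\end{equation*}
Their frailties have finite moments of every real order $s$ with $|s|<1/\beta$.
\end{theorem}

\noindent Thus $\psi_{1,\beta}$, although identified by two moments, is a limit of transformed Gumbel models which are not.

\begin{remark}
The proof shows that $1-\psi_h(1/z)=\psi_h(zP_h(\log z))$, where $P_h$ is periodic and extremely close to a constant, without being constant. Small oscillations of this kind are familiar in branching theory (Karlin and McGregor, 1968, Biggins and Bingham, 1991). Here their smallness makes $\tp$ completely monotone, and their presence makes the two copulas different. The use of log-periodic modulations to produce new solutions of such functional equations is also classical (see Durrett and Liggett, 1983).
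\end{remark}

\subsection{\textbf{Illustrative example}}

\noindent For the Clayton family $\psi_{\alpha,1}$, the rv $V_0/(V_0+S_k)$ has the beta law with parameters $1/\alpha$ and $k/\alpha$. Therefore (\ref{rep}) gives
\begin{equation*}
M_{k,d}(\psi_{\alpha,1})=\prod_{j=0}^{d-1}\frac{1+j\alpha}{k+1+j\alpha}.
\end{equation*}
The closed form given by Brahimi and Necir, taken at $\beta=1$, is the case $d=2$ of this formula. For $\alpha=2$ the frailty is gamma with shape $1/2$, and its reciprocal is, up to scale, positive stable with index $1/2$. Consequently the Clayton copula with $\alpha=2$ and the Gumbel copula with $\beta=2$ have the same Kendall's tau in every dimension, with
\begin{equation*}
M_{1,d}=4^{-d}\binom{2d}{d}.
\end{equation*}
Yet the former has only lower tail dependence and the latter only upper tail dependence. Their second moments $M_{2,2}$ are $1/5$ and $2/9$. By Theorem \ref{TH1}, adding the second order separates each of them from every other model in $\Psi$.

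\section{\label{sec4}\textbf{Moments of higher order}}

\noindent The frailties of Theorem \ref{TH3} have power moments, so the characteristic functions of their logarithms are analytic. If heavier tails are allowed, these functions may vanish on intervals. A device known from the study of higher-order autocorrelations (see Yellott and Iverson, 1992, Jaming and Kolountzakis, 2003) then defeats any fixed number of moments. We equip $\Psi$ with the topology of convergence in law of the frailties.

\begin{theorem}
\label{TH4}(i) For every $r\geq1$, each nonempty open subset of $\Psi$ contains a continuum of elements which generate pairwise different copulas and share the values $M_{k,d}$ for all $k\leq r$ and $d\geq2$.

\noindent(ii) Nevertheless, the elements identified by two moments form a dense $G_\delta$ subset of $\Psi$.
\end{theorem}

\section{\label{sec5}Comments and conclusions}

\noindent When the dimension is allowed to vary, the first two CM's identify all the classical frailty copulas without a parametric assumption, and also a generic frailty copula in the sense of Baire. Kendall's tau alone does not even separate the Clayton family from the Gumbel family. Some restriction on the frailty is unavoidable: by Theorem \ref{TH3}, no condition of the form $\E(V^s+V^{-s})<\infty$ with $0<s<1$ is sufficient.\smallskip

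\noindent Conditions $[H.1]$--$[H.3]$ are only sufficient, and we have not characterized the identified models. In particular, we do not know whether a finite mean is enough for two moments, nor whether three moments are enough once $V$ has some power moment. Theorem \ref{TH2} gives no rate of convergence, and we have not studied the estimator in finite samples.

\appendix

\section{Appendix}

\noindent We denote by $V$ and $W$ the frailties of $\psi$ and $\tp$. For real $t$, we set $m_k(t):=\E S_k^{it}$, and we define $\tm_k(t)$ in the same way from $W$.

\subsection{Proof of Lemma \ref{L1} and two auxiliary results}

\noindent Let $\xi_{ji}$ be independent standard exponential rv's and set $U_{ji}:=\psi(\xi_{ji}/V_i)$. The vectors $\mathbf{U}_i=(U_{1i},\ldots,U_{di})$, $0\leq i\leq k$, are independent with distribution function $C_{\psi,d}$. Hence
\begin{equation*}
M_{k,d}(\psi)=\PP(\mathbf{U}_1\leq\mathbf{U}_0,\ldots,\mathbf{U}_k\leq\mathbf{U}_0)=\PP\left(\frac{\xi_{j0}}{V_0}\leq\min_{1\leq i\leq k}\frac{\xi_{ji}}{V_i}\text{ for }j=1,\ldots,d\right).
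\end{equation*}
Given the frailties, the last $d$ events are independent, each of probability $V_0/(V_0+S_k)$. This proves (\ref{rep}). The bounded rv $V_0/(V_0+S_k)$ has mean $1/(k+1)$ by symmetry, so its moments of orders $d\geq2$ determine its law.\hfill$\square$\medskip

\noindent It follows that $\psi$ and $\tp$ have the same first two CM's in all dimensions if and only if
\begin{equation}
|m_1|=|\tm_1|\quad\text{and}\quad m_2\overline{m_1}=\tm_2\overline{\tm_1}\quad\text{on }\mathbb{R}. \label{data}
\end{equation}

\begin{lemma}
\label{L2}If $\E V^s<\infty$ for some real $s\neq0$, then (\ref{data}) implies
\begin{equation}
(V_1+V_2)W\eqd V(W_1+W_2). \label{cross}
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Multiplying the second equation of (\ref{data}) by $m_1\tm_1$ and using the first, we get $|m_1|^2(m_2\tm_1-m_1\tm_2)=0$. The function $m_1$ extends continuously to a closed strip bordered by the real line and is holomorphic inside it. By Schwarz reflection it cannot vanish on an interval. Hence $m_2\tm_1=m_1\tm_2$ on a dense set, and so everywhere. This is (\ref{cross}).\hfill$\square$\medskip

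\noindent If $\psi_n\to\psi$ in $\Psi$, then all CM's converge by (\ref{rep}). Also $\psi_n\to\psi$ uniformly and $\psi_n^{-1}\to\psi^{-1}$ pointwise. Thus the copulas converge pointwise, and therefore uniformly.

\begin{lemma}
\label{L3}Let $\psi_n,\psi\in\Psi$ and suppose that $M_{1,d}(\psi_n)\to M_{1,d}(\psi)$ for all $d\geq2$. Then, after rescaling each $\psi_n$, some subsequence converges in $\Psi$.
\end{lemma}

\noindent\textit{Proof.} Rescale the frailty $V^{(n)}$ of $\psi_n$ so that $1$ is a median. By (\ref{rep}), $V_0^{(n)}/(V_0^{(n)}+V_1^{(n)})$ converges in law to an rv with values in $(0,1)$. Hence the sequence $\log(V_1^{(n)}/V_0^{(n)})$ is tight. So is $\log V^{(n)}$, because
\begin{equation*}
\PP(|\log V^{(n)}|>x)\leq2\PP(|\log(V_1^{(n)}/V_0^{(n)})|>x).\tag*{$\square$}
\end{equation*}

\subsection{\label{A2}Proof of Theorem \ref{TH1}}

\noindent Assume (\ref{data}). Lemma \ref{L2} applies with $s=1$, $s=-1$ and $s=1/(2\beta)$ in the three cases respectively, so (\ref{cross}) holds.\medskip

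\noindent\textbf{Case $[H.1]$.} Taking Laplace transforms in (\ref{cross}) gives $\E[\psi(zW)^2]=\E[\tp(zV)^2]$. Since $\E\psi(zW)=\E e^{-zVW}=\E\tp(zV)$, we obtain
\begin{equation}
\E\left[(1-\psi(zW))^j\right]=\E\left[(1-\tp(zV))^j\right],\quad j=1,2. \label{sq}
\end{equation}
We first show that $\E W<\infty$. Set $T_z:=(1-\psi(zW))/z$, which increases to $W\E V$ as $z\downarrow0$. The function $1-\tp$ is increasing and concave and vanishes at $0$, so
\begin{equation*}
\min(1,V)(1-\tp(z))\leq1-\tp(zV)\leq\max(1,V)(1-\tp(z)).
\end{equation*}
By (\ref{sq}), $\E T_z^2\leq c(\E T_z)^2$ with $c:=\E\max(1,V^2)/(\E\min(1,V))^2$. The Paley--Zygmund inequality yields
\begin{equation*}
\PP(W\E V\geq\E T_z/2)\geq\PP(T_z\geq\E T_z/2)\geq1/(4c).
\end{equation*}
As $W$ is finite, $\E T_z$ stays bounded as $z\downarrow0$. Hence $\E W<\infty$ by monotone convergence.\smallskip

\noindent Rescale so that $\E V=\E W=1$. Let $V^e$ have the density $\PP(V>v)$, $v>0$. Its Laplace transform is $(1-\psi(z))/z$ and its $j$th moment is $\E V^{j+1}/(j+1)$. Define $W^e$ likewise. After division by $z^2$, equation (\ref{sq}) with $j=2$ reads
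\begin{equation*}
\E\left[W^2e^{-zW(V_1^e+V_2^e)}\right]=\E\left[V^2e^{-zV(W_1^e+W_2^e)}\right],\quad z>0.
\end{equation*}
Differentiate $n\geq0$ times and let $z\downarrow0$. Monotone convergence gives the equality, in $(0,\infty]$,
\begin{equation*}
\E W^{n+2}\,\E\left[(V_1^e+V_2^e)^n\right]=\E V^{n+2}\,\E\left[(W_1^e+W_2^e)^n\right].
\end{equation*}
If the moments of $V$ and $W$ agree up to order $n+1$, then the two expectations in brackets are equal, finite and positive. Hence the moments agree at order $n+2$. By induction they all agree, and $W\eqd V$ by $[H.1]$.\medskip

\noindent\textbf{Case $[H.2]$.} We may take $v_0=1$. Set $p:=\PP(V=1)$. Equation (\ref{cross}) can be written as
\begin{equation}
\E\tp(zS_2)=\E\left[\tp(zV)^2\right],\quad z>0, \label{lap}
\end{equation}
and $\psi$ satisfies the same equation. In particular $p^2\tp(2z)\leq\tp(z)^2$. By iteration,
\begin{equation*}
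\tp(2^nz)/p^2\leq(\tp(z)/p^2)^{2^n}.
\end{equation*}
Let $w_0\geq0$ be the essential infimum of $W$, so that $z^{-1}\log\tp(z)\to-w_0$ as $z\to\infty$. Taking $2^n$th roots above and letting $n\to\infty$, we get $e^{w_0z}\tp(z)\geq p^2$ for all $z>0$. Letting $z\to\infty$ gives $q:=\PP(W=w_0)\geq p^2$. Hence $w_0>0$, and we may rescale $W$ so that $w_0=1$. The two sides of (\ref{cross}) then put the masses $p^2q$ and $pq^2$ at the point $2$, so $q=p$.\smallskip

\noindent The functions $u(z):=e^z\psi(z)$ and $\widetilde{u}(z):=e^z\tp(z)$ take values in $[p,1]$. Set $D:=\widetilde{u}-u$ and $N(z):=\sup_{y\geq z}|D(y)|$. Subtracting the two versions of (\ref{lap}) and multiplying by $e^{2z}$, we find
\begin{equation*}
\E\left[e^{-z(S_2-2)}D(zS_2)\right]=\E\left[e^{-2z(V-1)}\left(u(zV)+\widetilde{u}(zV)\right)D(zV)\right].
\end{equation*}
Isolating the event $\{V=1\}$ on the right gives
\begin{equation*}
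2p^2|D(z)|\leq N(z)\left(\E e^{-z(S_2-2)}+2\E\left[e^{-2z(V-1)}\mathbf{1}\{V>1\}\right]\right).
\end{equation*}
The last factor tends to $p^2$ as $z\to\infty$. Thus, for $z_0$ large, $|D(z)|\leq\frac34N(z_0)$ for all $z\geq z_0$, which forces $N(z_0)=0$. By analyticity, $\tp=\psi$.\medskip

\noindent\textbf{Case $[H.3]$.} Set $\rho:=1/\beta$ and suppose first that $\psi=\psi_{\alpha,\beta}$. We use the following special case of the results of Durrett and Liggett (1983) on the smoothing transform (see also Alsmeyer \textit{et al.}, 2012).

\begin{quote}
If $T$ has a density on $(0,1)$ and $2\E T^\rho=1$ for some $\rho\in(0,1]$, then any two strictly positive solutions of $W\eqd T(W_1+W_2)$ have the same law up to scale.
\end{quote}

\noindent Let $\gamma_a$ denote a gamma rv of shape $a$. Then $V\eqd\Sigma\gamma_{1/\alpha}^\beta$ and $V_1+V_2\eqd\Sigma\gamma_{2/\alpha}^\beta$. Hence $V\eqd T(V_1+V_2)$, where $T^\rho$ has the beta law with both parameters equal to $1/\alpha$. In particular $2\E T^\rho=1$. We have $m_1(t)=m_2(t)\E T^{it}$, and
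\begin{equation*}
m_2(t)=\frac{\Gamma(1-i\beta t)\,\Gamma(2/\alpha+i\beta t)}{\Gamma(1-it)\,\Gamma(2/\alpha)}
\end{equation*}
has no real zeros. So (\ref{cross}) gives $\tm_1(t)=\tm_2(t)\E T^{it}$, that is, $W\eqd T(W_1+W_2)$. Therefore $\tp\sim\psi$.\smallskip

\noindent Now let $\psi(z)=\exp(-z^\rho)$. Then $m_2(t)=2^{i\beta t}m_1(t)\neq0$, and (\ref{cross}) gives $W_1+W_2\eqd2^\beta W$. Thus $H:=-\log\tp$ satisfies $H(2^\beta z)=2H(z)$. This equation has semistable solutions as well, and we exclude them by using the first moment once more. Let $Y:=\xi/W_0$ with $\xi$ standard exponential. Its survival function is $\tp$, so $H(Y)$ is standard exponential. Since $W_1/W_0\eqd V_1/V_0$, we have for every $c>0$
\begin{equation*}
\E e^{-H(cY)}=\E\frac{W_0}{W_0+cW_1}=\E\frac{V_0}{V_0+cV_1}=\frac{1}{1+c^\rho}.
\end{equation*}
Replacing $c$ by $2^{-n\beta}c$ shows that the Laplace transforms of $H(cY)$ and $c^\rho\xi$ agree at all the points $2^{-n}$. If an rv $X\geq0$ has finite moments of orders below $j$, then
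\begin{equation*}
\frac{j!}{(-z)^j}\left(\E e^{-zX}-\sum_{l<j}\frac{(-z)^l}{l!}\E X^l\right)\uparrow\E X^j\in[0,\infty],\quad\text{as }z\downarrow0.
\end{equation*}
By induction, $H(cY)$ has the moments of $c^\rho\xi$, and hence its law. The continuous increasing map $y\mapsto H(cH^{-1}(y))$ therefore carries the law of $\xi$ to that of $c^\rho\xi$, so it is $y\mapsto c^\rho y$. It follows that $H(c)=c^\rho H(1)$ for all $c>0$, that is, $\tp\sim\psi$.\hfill$\square$

\subsection{Proof of Theorem \ref{TH2}}

\noindent Set $Q(\tp):=\sum_{d\geq2}2^{-d}\sum_{k=1}^2|M_{k,d}(\tp)-M_{k,d}(\psi)|$. For fixed $k$ and $d$, the Glivenko--Cantelli theorem and the law of large numbers give $\widehat{M}_{k,d}\to M_{k,d}(\psi)$ in probability. All these quantities lie in $[0,1]$ and $d_n\to\infty$, so $\sup_\Psi|Q_n-Q|\to0$ in probability. As $Q(\psi)=0$,
\begin{equation*}
Q(\widehat{\psi}_n)\leq2\sup_\Psi|Q_n-Q|+1/n\overset{\PP}{\to}0.
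\end{equation*}
It remains to check that $C_{\psi_n,d}\to C_{\psi,d}$ uniformly for every deterministic sequence with $Q(\psi_n)\to0$. By Lemma \ref{L3}, every subsequence has a further subsequence converging, after rescaling, to some $\tp\in\Psi$. Then $Q(\tp)=0$, so $\tp\sim\psi$, and the copulas converge uniformly to $C_{\psi,d}$ along that subsequence.\hfill$\square$

\subsection{Proof of Theorem \ref{TH3}}

\noindent Set $\rho:=1/\beta\in(0,1)$ and $\psi_h^*(z):=1-\psi_h(1/z)$. Since $B(s)=1-A(1-s)$,
\begin{equation*}
A(\psi_h^*(z))=1-B(\psi_h(1/z))=1-A(\psi_h(1/(\mu z)))=B(\psi_h^*(\mu z)),
\end{equation*}
so $\psi_h^*$ satisfies (\ref{FE}).\medskip

\noindent\textbf{Step 1: the law of $Z_h$.} Let $a_n:=\E Z_h^n/n!$. Comparing derivatives at $0$ in (\ref{FE}) gives
\begin{equation*}
a_1=1,\qquad a_n=\frac{(\mu-1)(\mu^n+1)}{2(\mu^n-\mu)}\sum_{j=1}^{n-1}a_ja_{n-j},\quad n\geq2.
\end{equation*}
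For fixed $h$, the fraction is bounded in $n$ by some $L$. Comparison with the Catalan recursion gives $a_n\leq(4L)^{n-1}$. Hence $Z_h$ has an exponential moment and $\psi_h$ is analytic at $0$. As $h\to0$, the fraction tends to $1/(n-1)$, so $a_n\to1$ for every $n$. Thus $Z_h$ converges in law to a standard exponential rv. By Vitali's theorem, $\psi_h(z)\to\psi_0(z):=1/(1+z)$ locally uniformly on $\{\Re z>0\}$.\medskip

\noindent\textbf{Step 2: $\tp$ belongs to $\Psi$.} For $z>0$, define $\chi_h(z)$ by $\psi_h^*(z)=\psi_h(\chi_h(z))$. Both $\psi_h$ and $\psi_h^*$ satisfy (\ref{FE}), so $\chi_h(\mu z)=\mu\chi_h(z)$. Therefore $P_h(x):=e^{-x}\chi_h(e^x)$ is positive and continuous, with period $\log\mu$.\smallskip

\noindent Fix $a\in(\pi\rho/2,\pi/2)$; this is where $\beta>1$ is needed. Let $\mathcal{R}:=\{|\Re x|\leq1,\ |\Im x|\leq a\}$. We claim that, for small $h$, $P_h$ extends holomorphically to a neighbourhood of $\mathcal{R}$, and that $P_h\to1$ uniformly on $\mathcal{R}$.\smallskip

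\noindent Let $\mathcal{K}$ be a compact neighbourhood of $\exp(\mathcal{R})$ in $\{\Re z>0\}$, and let $0<\delta<\min_{\mathcal{K}}\Re z$. The function $\psi_0$ is injective, so $|\psi_0(w)-\psi_0(z)|$ is bounded away from zero for $z\in\mathcal{K}$ and $|w-z|=\delta$. Moreover $1-\psi_0(1/z)=\psi_0(z)$. By Step 1 and Rouch\'e's theorem, for small $h$ and all $z\in\mathcal{K}$, the equation
\begin{equation*}
\psi_h(w)=1-\psi_h(1/z)
\end{equation*}
has exactly one root in the disc $|w-z|<\delta$, and this root is simple. It is holomorphic in $z$ by the implicit function theorem. For real $z$ it is real by uniqueness, and hence equal to $\chi_h(z)$. Since $\delta$ is arbitrarily small, the claim follows.\smallskip

\noindent Write $P_h(x)=\sum_{n\in\mathbb{Z}}c_ne^{in\omega x}$, where $\omega:=2\pi/\log\mu\to\infty$ as $h\to0$. By the claim, $c_0\to1$. Moving the segment of integration $[0,\log\mu]$ to height $\pm a$ gives $|c_n|\leq2e^{-a\omega|n|}$ for small $h$. Set $s_n:=\rho(1+in\omega)$, and recall that
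\begin{equation*}
z^s=\frac{s}{\Gamma(1-s)}\int_0^\infty(1-e^{-zv})v^{-1-s}dv,\quad0<\Re s<1.
\end{equation*}
Stirling's formula gives $|s_n/\Gamma(1-s_n)|\leq C_\rho(1+\omega|n|)^2e^{\pi\rho\omega|n|/2}$. Since $a>\pi\rho/2$, the series
\begin{equation*}
\ell(v):=\sum_{n\in\mathbb{Z}}\frac{c_ns_n}{\Gamma(1-s_n)}v^{-i\rho n\omega}
\end{equation*}
converges absolutely, and the sum of the moduli of its terms with $n\neq0$ tends to $0$ as $h\to0$. The function $\ell$ is real, because $c_{-n}=\overline{c_n}$, and its constant term tends to $\rho/\Gamma(1-\rho)>0$. Hence $\ell$ is positive and bounded for small $h$, and
\begin{equation*}
\chi_h(z^\rho)=\sum_{n\in\mathbb{Z}}c_nz^{s_n}=\int_0^\infty(1-e^{-zv})\,\ell(v)\,v^{-1-\rho}dv
\end{equation*}
is the Laplace exponent of a subordinator. The value of this subordinator at an independent time $Z_h$ has the Laplace transform $\psi_h(\chi_h(z^\rho))=\tp(z)$. It is strictly positive, because $\tp(z)\to0$ as $z\to\infty$. Thus $\tp\in\Psi$. Also $\psi\in\Psi$, with frailty $\Sigma Z_h^\beta$.\smallskip

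\noindent We have $1-\psi_h(z)\leq z$, and $P_h$ is bounded. So $1-\psi(z)$ and $1-\tp(z)$ are $O(z^\rho)$ as $z\to0$. Since $\tp(z)=1-\psi(1/z)$, both $\psi(z)$ and $\tp(z)$ are $O(z^{-\rho})$ as $z\to\infty$. The inequalities $\PP(V\leq1/z)\leq e\psi(z)$ and $\PP(V\geq1/z)\leq2(1-\psi(z))$, and their analogues for $W$, now give the finiteness of the moments of order $|s|<\rho$.\medskip

\noindent\textbf{Step 3: the first two CM's coincide.} With $\xi$ standard exponential, the relation $\tp(z)=1-\psi(1/z)$ says that $\xi/W\eqd V/\xi$. Hence $\Gamma(1+it)\overline{\tm_1(t)}=\Gamma(1-it)m_1(t)$, and so $|\tm_1|=|m_1|$.\smallskip

\noindent Both $\psi$ and $\tp$ satisfy (\ref{FE}) with $\lambda:=\mu^\beta$ in place of $\mu$. For $\psi$, this is a linear relation between the Laplace transforms of $V$, $S_2$, $\lambda V$ and $\lambda S_2$, and hence between their laws. Integrating $v^{it}$, we get
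\begin{equation*}
(1-h)m_1+hm_2=\lambda^{it}\left((1+h)m_1-hm_2\right).
\end{equation*}
Consequently
\begin{equation*}
h(1+\lambda^{it})\,m_2\overline{m_1}=\left((1+h)\lambda^{it}-(1-h)\right)|m_1|^2,
\end{equation*}
and the same holds for $\tm_1$ and $\tm_2$. Thus $m_2\overline{m_1}=\tm_2\overline{\tm_1}$ outside a discrete set, and everywhere by continuity. This proves (\ref{data}).\medskip

\noindent\textbf{Step 4: the copulas differ.} Suppose that $\tp\sim\psi$. Then $1-\psi_h(1/z)=\psi_h(cz)$ for some $c>0$. Define $\kappa$ by $\kappa(\psi_h(z))=-z\psi_h'(z)$. By Step 1, $\kappa$ is analytic on $(0,1]$, positive on $(0,1)$, and $\kappa(1)=0$. Differentiating the supposed identity gives $\kappa(1-s)=\kappa(s)$, so $\kappa$ is analytic on $[0,1]$. Differentiating (\ref{FE}) gives $A'(s)\kappa(s)=B'(t)\kappa(t)$ whenever $A(s)=B(t)$. Replacing $t$ by $1-t$, we obtain
\begin{equation*}
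A'(s)\kappa(s)=A'(t)\kappa(t)\quad\text{whenever }s,t\in[0,1]\text{ and }A(s)+A(t)=1.
\end{equation*}
Set $x:=A'(s)=1-h+2hs$, $g(x):=\kappa(s)$ and $R:=2+2h^2\in(2,4)$. Note that $x^2=(1-h)^2+4hA(s)$. Thus $g$ is analytic on $[1-h,1+h]$, is not identically zero, vanishes at $1+h$, and satisfies on this interval
\begin{equation}
g(2-x)=g(x),\qquad xg(x)=yg(y)\ \text{ whenever }x^2+y^2=R. \label{sym}
\end{equation}
The second relation means that $G(w):=\sqrt{w}\,g(\sqrt{w})$ satisfies $G(R-w)=G(w)$. We show that no such $g$ exists.\smallskip

\noindent\textit{(a) Continuation along the real line.} Let $b\in[0,1-h)$ be minimal such that $g$ continues analytically to $(b,2-b)$. Then $G$ is analytic on $(b^2,(2-b)^2)$, an interval containing $R/2$. By symmetry it continues to $(R-(2-b)^2,(2-b)^2)$. This interval contains $b^2$, since
\begin{equation*}
b^2+(2-b)^2=2+2(1-b)^2>R.
\end{equation*}
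If $b>0$, then $g(x)=G(x^2)/x$ continues past $b$, and by (\ref{sym}) past $2-b$, contrary to minimality. Hence $b=0$, and $g(x)=G(x^2)/x$ is odd and meromorphic near $(-2,2)$. By (\ref{sym}), $g(x+2)=-g(x)$ on $(-2,0)$. This relation continues $g$ meromorphically to a strip $|\Im x|<\eta$ with $\eta>0$.\smallskip

\noindent\textit{(b) Continuation to the plane.} Take $\eta$ maximal and suppose that it is finite. The principal root $y(x):=\sqrt{R-x^2}$ is holomorphic for $|\Re x|<\sqrt{R}$. On the rectangle $\{|\Re x|\leq1,\ |\Im x|\leq\eta\}$ we have
\begin{equation*}
\Re(y^2)>1\geq\Re(x^2),\qquad\Im(y^2)=-\Im(x^2).
\end{equation*}
From the identity $2(\Im x)^2=|x^2|-\Re(x^2)$ it follows that $|\Im y|<|\Im x|$ if $x$ is not real, while $y$ is real if $x$ is. By compactness, $|\Im y|<\eta$ on a slightly larger open rectangle. There $y(x)g(y(x))/x$ is meromorphic, and by (\ref{sym}) it agrees with $g$ on $[1-h,1]$. So it continues $g$ to that rectangle. The relation $g(x+2)=-g(x)$ then continues $g$ to a wider strip, a contradiction. Hence $g$ is meromorphic on $\mathbb{C}$, odd, and of period $4$. The function $G$ is also meromorphic on $\mathbb{C}$, and (\ref{sym}) holds for complex $x$ and $y$.\smallskip

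\noindent\textit{(c) Accumulation of zeros.} For $n\geq1$, set $x_n:=1+h+4n$ and $y_n:=\sqrt{x_n^2-R}$. Using periodicity and (\ref{sym}) in turn, we see that $g$ vanishes at $x_n$, at $iy_n$, at $iy_n+4$, and at both roots $\zeta_n$ of
\begin{equation*}
\zeta_n^2=R-(iy_n+4)^2=(x_n-4i)^2+8i(x_n-y_n).
\end{equation*}
Now $0<x_n-y_n\to0$. For a suitable choice of the root, $\zeta_n-(x_n-4i)$ is therefore nonzero and tends to $0$. The zeros $\zeta_n-4n$ of $g$ then accumulate at $1+h-4i$. This is impossible for a meromorphic function which is not identically zero.\hfill$\square$

\subsection{Proof of Theorem \ref{TH4}}

\noindent(i) Let $\psi$ lie in the given open set, and let $b>0$ and $N:=(r+2)b$. Convolving the law of $\log V$ with a Fej\'er density gives a continuous density $g$ with characteristic function $\widehat{g}(t)=m_1(t)(1-|t|/b)_+$. For $\theta\in[0,2\pi)$, set $g_\theta(x):=g(x)(1+\cos(Nx+\theta))$. Then
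\begin{equation}
\widehat{g}_\theta(t)=\sum_{\varepsilon\in\{-1,0,1\}}2^{-|\varepsilon|}e^{i\varepsilon\theta}\,\widehat{g}(t+\varepsilon N). \label{bands}
\end{equation}
In particular $\widehat{g}_\theta=\widehat{g}$ on $[-b,b]$. Hence $g_\theta$ is a probability density, which we take as that of $\log V^{(\theta)}$. By L\'evy's continuity theorem, $V^{(\theta)}\to V$ in law as $b\to\infty$, however $\theta$ varies with $b$. So, for large $b$, all the corresponding Laplace transforms lie in the open set.\smallskip

\noindent If $g_{\theta'}$ is the translate of $g_\theta$ by $c$, then $e^{ict}=1$ for $t$ near $0$. Hence $c=0$ and $\theta'=\theta$. Different values of $\theta$ therefore give different copulas.\smallskip

\noindent The characteristic function of $(\log(V_j^{(\theta)}/V_0^{(\theta)}))_{1\leq j\leq r}$ is $\prod_{j=0}^r\widehat{g}_\theta(t_j)$, with $t_0:=-(t_1+\cdots+t_r)$. Expand this product by (\ref{bands}). A nonzero term requires $|t_j+\varepsilon_jN|\leq b$ for all $j$. Summing over $j$ gives $N|\sum_j\varepsilon_j|\leq(r+1)b<N$, so $\sum_j\varepsilon_j=0$ and the term does not depend on $\theta$. By (\ref{rep}), neither does $M_{k,d}$ for $k\leq r$.\medskip

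\noindent(ii) Let $F_j$ be the set of $\psi\in\Psi$ for which some $\tp\in\Psi$ satisfies (\ref{data}) and $\sup|C_{\tp,2}-C_{\psi,2}|\geq1/j$. Let $\psi_n\in F_j$ converge to $\psi$, and let $\tp_n$ be the corresponding competitors. By Lemma \ref{L3}, a rescaled subsequence of $\tp_n$ converges in $\Psi$, and its limit shows that $\psi\in F_j$. Hence $F_j$ is closed. The elements identified by two moments form the complement of $\bigcup_jF_j$, which is a $G_\delta$ set. By Theorem \ref{TH1} it contains every element with a bounded frailty, so it is dense.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{ABM} Alsmeyer, G., Biggins, J. D. and Meiners, M., 2012. The functional equation of the smoothing transform. \textit{Ann. Probab.} \textbf{40}, 2069--2105.

\bibitem{BB} Biggins, J. D. and Bingham, N. H., 1991. Near-constancy phenomena in branching processes. \textit{Math. Proc. Cambridge Philos. Soc.} \textbf{110}, 545--558.

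\bibitem{BD} Bingham, N. H. and Doney, R. A., 1974. Asymptotic properties of supercritical branching processes I: The Galton--Watson process. \textit{Adv. in Appl. Probab.} \textbf{6}, 711--731.

\bibitem{BN} Brahimi, B. and Necir, A., 2012. A semiparametric estimation of copula models based on the method of moments. \textit{Stat. Methodol.} \textbf{9}, 467--477.

\bibitem{D} Dietrich, N. P., 2026. Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\geq4$. arXiv:2611.41064.

\bibitem{DL} Durrett, R. and Liggett, T. M., 1983. Fixed points of the smoothing transformation. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{64}, 275--301.

\bibitem{GNZ} Genest, C., Ne\v{s}lehov\'a, J. and Ziegel, J., 2011. Inference in multivariate Archimedean copula models. \textit{TEST} \textbf{20}, 223--256.

\bibitem{GR} Genest, C. and Rivest, L.-P., 1993. Statistical inference procedures for bivariate Archimedean copulas. \textit{J. Amer. Statist. Assoc.} \textbf{88}, 1034--1043.

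\bibitem{H} Harris, T. E., 1948. Branching processes. \textit{Ann. Math. Statist.} \textbf{19}, 474--494.

\bibitem{JK} Jaming, P. and Kolountzakis, M. N., 2003. Reconstruction of functions from their triple correlations. \textit{New York J. Math.} \textbf{9}, 149--164.

\bibitem{KM} Karlin, S. and McGregor, J., 1968. Embeddability of discrete time simple branching processes into continuous time branching processes. \textit{Trans. Amer. Math. Soc.} \textbf{132}, 115--136.

\bibitem{Ki} Kimberling, C. H., 1974. A probabilistic interpretation of complete monotonicity. \textit{Aequationes Math.} \textbf{10}, 152--164.

\bibitem{KY} Konstantopoulos, T. and Yuan, L., 2019. Does the ratio of Laplace transforms of powers of a function identify the function? arXiv:1909.01884.

\bibitem{Ko} Kotlarski, I., 1967. On characterizing the gamma and the normal distribution. \textit{Pacific J. Math.} \textbf{20}, 69--76.

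\bibitem{MO} Marshall, A. W. and Olkin, I., 1988. Families of multivariate distributions. \textit{J. Amer. Statist. Assoc.} \textbf{83}, 834--841.

\bibitem{M} Mauldon, J. G., 1956. Characterizing properties of statistical distributions. \textit{Quart. J. Math. Oxford Ser. (2)} \textbf{7}, 155--160.

\bibitem{YI} Yellott, J. I. and Iverson, G. J., 1992. Uniqueness properties of higher-order autocorrelation functions. \textit{J. Opt. Soc. Amer. A} \textbf{9}, 388--404.
\end{thebibliography}

\end{document}
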